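# Optimal size of partition-based symbolic models without time sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous-time system can be abstracted without time sampling by partitioning its state space and recording which cells can follow which. We determine how many cells this requires for bounded, Lipschitz, convex-valued differential inclusions on a cube in $\mathbb R^n$, $n\ge2$. The model must contain the $\delta$-perturbed system. Its finite paths must be followed within $\varepsilon$ by the $2\delta$-perturbed system, with exact end points when these are at least $\varepsilon$ apart. For fixed $n$ and small $\varepsilon\le\delta$, the worst-case optimal number of cells is $\Theta(\varepsilon^{-n}\delta^{-n^2/2})$ if the partition may depend on the system, and $\Theta(\varepsilon^{-n}\delta^{-n^2})$ if it may not. With time sampling, $O(\varepsilon^{-n}\delta^{-n})$ states suffice. The constructions need no stability, and the lower bounds allow cells of any shape. A quadratic exponent is unavoidable even for $\varepsilon$-approximate reachability of an exponentially stable linear system with $n-1$ inputs.

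## I. Introduction

Symbolic models reduce the verification and control of continuous systems to problems on finite graphs [1]. Most constructions discretize both state and time. Yu and Dimarogonas [2], [3] proposed to discretize the state only, and to keep the concrete system close to its abstraction at all times through a control interface. Their abstract state is the quantized value of a continuous auxiliary trajectory, so their model is not a finite graph. The classical finite alternative is the quotient by a partition [4], whose state is just the current cell. This raises two questions: can such a quotient always be made accurate, and how many cells does it need?

Quotients have spurious paths, because the position inside a cell is forgotten at each transition. On a lattice, refinement does not remove them. Known remedies add clocks [5], [6], keep track of points on cell boundaries [7], choose predicates from the dynamics [8], or align a polygonal decomposition with a single flow [9]. A related obstruction is that periodic graphs have polytopal velocity sets [10]. With time sampling, the situation is better understood. Incrementally stable systems have approximately bisimilar models [11], and Liu [12] placed a finite model between any two perturbation levels of a Lipschitz system. For discrete-time abstractions, lower bounds exponential in the dimension are given in [13]. To our knowledge, no sharp size bound was known for quotients of continuous-time control systems.

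This paper answers both questions for bounded, Lipschitz, convex-valued inclusions on a cube, using an untimed version of Liu's requirement (Definition 2). For precision $\varepsilon$ and perturbation level $\delta$, with $\varepsilon\le\delta$ small and $n\geq 2$ fixed, the worst-case sizes are as follows.

| Model | Number of states |
|---|---|
| Lattice with time sampling (known, Remark 1) | $O(\varepsilon^{-n}\delta^{-n})$ |
| Partition chosen for the system (Theorem 1) | $\Theta(\varepsilon^{-n}\delta^{-n^2/2})$ |
| Partition fixed in advance (Theorem 2) | $\Theta(\varepsilon^{-n}\delta^{-n^2})$ |

Thus time sampling can be removed throughout this class, but the exponent becomes quadratic in the dimension. No choice of predicates or refinement rule avoids this if the model must be accurate from all initial states. We also obtain finite models for the linear interface of [2] (Theorem 3), and show that the quadratic exponent occurs for a stable linear system under a weaker accuracy requirement (Theorem 4).

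The construction combines multigrids in the sense of de Bruijn [14], sign tests as in [8], and polytope approximation [15]. For the lower bounds, we extract many monotone functions from a model and average them into approximate coordinates that are constant on cells. The Fourier estimate in this step is inspired by velocity averaging [16].

Section II gives preliminaries and Section III defines the abstractions. The main results are proved in Section IV and applied in Section V. Section VI concludes.

## II. Preliminaries

### A. Notation

Throughout, $n\ge2$, $X=[0,1]^n$, $|\cdot|$ is the Euclidean norm, and $\mathbb B$ is the closed unit ball. The orthogonal projection onto a subspace $V$ is $P_V$. For a compact set $G$, put
$$m_G(a)=\min_{v\in G}a\cdot v,\qquad \operatorname{cone}G=\{tv:t>0,\ v\in G\}.$$
Unless stated otherwise, $c,C$ are positive constants that depend only on $n$ and may change between occurrences. The constant $\delta_0=\delta_0(n)\le1/16$ is taken sufficiently small.

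For $r\in L^1(\mathbb R^n)$, let $\|\partial_vr\|$ be the total mass of its distributional derivative along $v$. This quantity is subadditive and absolutely homogeneous in $v$, and it bounds $\|r(\cdot+v)-r\|_1$.

We use two published facts.

**(F1)** [15] A nonempty compact convex subset of the unit ball of $\mathbb R^d$ contains at most $C_d\,s^{-(d-1)/2}$ points whose convex hull is within Hausdorff distance $s$ of it, for $0<s\le1$.

**(F2)** [17] For $u\in C^1(\mathbb R^n)$,
$$|u(x)-u(y)|\le C|x-y|\,(\mathcal M(x)+\mathcal M(y)),$$
where $\mathcal M$ is the centered Hardy–Littlewood maximal function of $|\nabla u|$ over radii at most $2|x-y|$.

### B. System properties

Let $\mathcal F$ be the class of maps $F$ from $X$ to the nonempty compact convex subsets of $\mathbb B$ such that
$$F(x)\subseteq F(y)+|x-y|\mathbb B\qquad(x,y\in X).$$
For $\delta\ge0$, consider
$$\Sigma_\delta:\quad \dot x\in F(x)+\delta\mathbb B .$$
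A trajectory of $\Sigma_\delta$ is an absolutely continuous solution $[0,T]\to X$, with $T\ge0$.

For $1\le k\le n$, let $\mathcal F_k$ consist of those $F\in\mathcal F$ with $\dim\operatorname{span}F(x)\le k$ for all $x$. Thus $\mathcal F_n=\mathcal F$. After rescaling time, a Lipschitz control-affine system with $m$ inputs in a compact convex set belongs to $\mathcal F_{\min(m+1,n)}$.

## III. State-space abstractions

**Definition 1.** A *model* is a finite partition of $X$ together with a reflexive relation $\to$ on its cells. The cell containing $x$ is $Q(x)$. A *chain* is a sequence $x_0,\dots,x_l$ with $Q(x_j)\to Q(x_{j+1})$ for all $j<l$. We write $x\leadsto y$ if a chain leads from $x$ to $y$.

Cells need not be connected or measurable.

**Definition 2.** A model is an *$(\varepsilon,\delta)$-abstraction* of $F$ if:

- i) every trajectory $x(\cdot)$ of $\Sigma_\delta$ admits subdivisions $0=t_0\le\dots\le t_l=T$ of arbitrarily small mesh for which $x(t_0),\dots,x(t_l)$ is a chain;
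- ii) for every chain $x_0,\dots,x_l$, there are times $0=t_0\le\dots\le t_l=t_{l+1}$ and a trajectory $z$ of $\Sigma_{2\delta}$ with $z(0)=x_0$ and $|z(t)-x_j|\le\varepsilon$ on each $[t_j,t_{j+1}]$;
- iii) if $x\leadsto y$ and $|x-y|\ge\varepsilon$, then a trajectory of $\Sigma_{2\delta}$ leads from $x$ to $y$.

The model is untimed, so the times in ii) may depend on the chain. The lower bounds use only iii) and the consequence $x(0)\leadsto x(T)$ of i).

**Remark 1.** Definition 2 is the untimed counterpart of [12, Theorem 1]. To compare the two, let $\varepsilon\le\delta\le\delta_0$ and $\tau=\varepsilon/10$, and take a lattice with cells of diameter at most $\tau\delta/10$. Connect two cells when a trajectory of $\Sigma_\delta$ of duration $\tau$ does. The straight motion of duration $\tau$ between any points of those cells then solves $\Sigma_{2\delta}$. This graph needs only $O(\varepsilon^{-n}\delta^{-n})$ states, but it records the concrete state only at multiples of $\tau$.

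**Example 1.** Let $n=2$ and $F\equiv\{(1/2,1/2)\}$. On a square lattice, i) forces a path from each cell to its right neighbor. Hence a chain crosses $X$ horizontally, which violates iii) for $\delta<1/4$ and $\varepsilon\le1$. The lattice fails at every resolution.

## IV. Symbolic models of optimal size

**Theorem 1.** Let $0<\varepsilon\le\delta\le\delta_0$. Every $F\in\mathcal F$ has an $(\varepsilon,\delta)$-abstraction with at most $C\varepsilon^{-n}\delta^{-n^2/2}$ cells, all convex. Every $(\varepsilon,\delta)$-abstraction of the constant inclusion
$$F_*=\{(1,w)/2:\ w\in\mathbb R^{n-1},\ |w|\le1\}$$
has at least $c\,\varepsilon^{-n}\delta^{-n^2/2}$ cells.

A partition is *universal* for $\mathcal F_k$ if, for each $F\in\mathcal F_k$, some relation on its cells makes it an $(\varepsilon,\delta)$-abstraction of $F$.

**Theorem 2.** Let $0<\varepsilon\le\delta\le\delta_0$, $1\le k\le n$ and $\kappa=\min(k,n-1)$. There is a universal partition for $\mathcal F_k$ with at most $C\varepsilon^{-n}\delta^{-n(\kappa+1)}$ cells, all convex. Every universal partition for $\mathcal F_k$ has at least $c\,\varepsilon^{-n}\delta^{-n(\kappa+1)}$ cells.

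### A. Construction

Let $G\subseteq\mathbb B$ be nonempty, compact and convex. A finite set $A$ of unit vectors *serves* $G$ if, for every unit vector $d\notin\operatorname{cone}(G+\frac74\delta\mathbb B)$, some $a\in A$ satisfies
$$m_G(a)\ge\tfrac54\delta,\qquad a\cdot d\le-\frac{\delta}{20n}.\tag{1}$$

**Lemma 1.** a) Each $G$ is served by a set of at most $C\delta^{-(n-2)/2}$ vectors.

b) A single set of at most $C\delta^{-\kappa}$ vectors serves every $G$ with $\dim\operatorname{span}G\le k$.

**Proof:** Let $d$ be as above. Separating the ray $\{td:t>0\}$ from $G+\frac74\delta\mathbb B$ gives a unit vector $b$ with $b\cdot d\le0$ and $m_G(b)\ge\frac74\delta$. The vector $b-\delta d/8$ has norm in $[1,1+\delta/8]$. Its normalization $\bar a$ therefore satisfies
$$m_G(\bar a)\ge1.6\,\delta,\qquad \bar a\cdot d\le-0.12\,\delta.\tag{2}$$

a) The set $\{a:m_G(a)\ge\frac54\delta|a|\}$ is a closed convex cone containing $\bar a$. Intersect it with each facet of $[-1,1]^n$. Apply (F1) to each nonempty intersection, in dimension $n-1$ and with error $\delta/50$. This selects at most $C\delta^{-(n-2)/2}$ points, independently of $d$.

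The point $\bar a/|\bar a|_\infty$ lies in one of the intersections. So some selected point $a_1$ has $a_1\cdot d\le-\delta/10$. Since $|a_1|\le\sqrt n$, its normalization satisfies (1).

b) If $k=n$, a $\delta/20$-net of the unit sphere suffices by (2). Suppose $k<n$ and put $\mu=1/(20n^2)$. Consider the vectors with norm in $[0.8,1.2]$ that have some $n-k$ coordinates in $\mu\mathbb Z$ and the other $k$ in $\mu\delta\mathbb Z$. Let $A$ consist of their normalizations. It has at most $C\delta^{-k}$ elements.

Choose a $k$-dimensional subspace $V\supseteq G$ and put $d'=P_{V^\perp}d$. Set $a'=\bar a-d'/(20|d'|)$, or $a'=\bar a$ if $d'=0$.

Select a maximal-size minor of largest absolute value in a basis matrix of $V^\perp$. By Cramer's rule, $V^\perp$ is a graph over the corresponding $n-k$ coordinates, with coefficients bounded by one. Hence some $a_0\in a'+V^\perp$ has these coordinates in $\mu\mathbb Z$ and satisfies $|a_0-a'|\le n^2\mu=1/20$. It follows that
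$$|a_0-\bar a|\le0.1,\qquad m_G(a_0)=m_G(\bar a),\qquad (a_0-\bar a)\cdot d=(a_0-\bar a)\cdot d'\le0 .$$
Rounding the other coordinates to $\mu\delta\mathbb Z$ moves $a_0$ by at most $\delta/100$. The resulting vector $a_1$ has norm in $[0.8,1.2]$, with $m_G(a_1)\ge1.59\delta$ and $a_1\cdot d\le-0.11\delta$. Its normalization satisfies (1). $\square$

**Proof of the upper bounds in Theorems 1 and 2:** Put $\lambda=\varepsilon/40$ and $h=\lambda\delta/(20n)$.

*Cells.* Partition $X$ into equal cubes, called blocks, with diameter between $\lambda/2$ and $\lambda$. Choose a point $y$ in each block and a set $A_y$ serving $F(y)$. Let $J\ge1$ bound the cardinalities of these sets.

For a block $Z$, let $A(Z)$ consist of the coordinate vectors and all $A_y$ with $\operatorname{dist}(y,Z)\le6\lambda$. Divide $Z$ into cells according to the integers
$$\lfloor a\cdot x/h\rfloor,\qquad a\in A(Z).$$
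Such a cell $q$ *records* each $a\in A(Z)$, and $q_a$ denotes the corresponding integer.

Cells are convex and have diameter at most $\sqrt n\,h\le\lambda/2$. Each block is cut by at most $CJ/\delta$ hyperplanes, and $H$ affine inequalities have at most $(H+1)^n$ truth patterns. The number of cells is thus at most
$$C\,\big(J/(\varepsilon\delta)\big)^n.\tag{3}$$
Lemma 1a) gives the count in Theorem 1. Taking every $A_y$ to be the set of Lemma 1b) gives the count in Theorem 2, with a partition independent of $F$.

*Transitions.* Put $q\to q'$ if there is a *witness* $\zeta\in\bar q\cap\bar q'$ such that, for every $a$ recorded by both cells,
$$m_{F(\zeta)}(a)>\delta\quad\Longrightarrow\quad q'_a\ge q_a.\tag{4}$$

*Item i).* Fix a trajectory of $\Sigma_\delta$ and a time $t$. There are finitely many cells, so $x(t)$ lies in the closure of $Q(x(s))$ for all $s$ near $t$. If $m_{F(x(t))}(a)>\delta$, then $a\cdot x(\cdot)$ is increasing near $t$. With witness $x(t)$, this gives
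$$Q(x(s))\to Q(x(t))\to Q(x(s'))$$
whenever $s\le t\le s'$ are close enough. By compactness (Cousin's lemma), $[0,T]$ can be divided into finitely many such intervals $[s,s']$, as short as desired.

*Items ii) and iii).* Consider a chain $x_0,\dots,x_l$. Consecutive points are at most $\lambda$ apart. Mark $x_0$, and repeatedly mark the first later point at distance at least $\lambda$ from the latest mark. Consecutive marks are between $\lambda$ and $2\lambda$ apart.

If every mark is at distance less than $\lambda$ from $x_l$, the whole chain is within $3\lambda$ of $x_0$. Then ii) holds with all times zero, and iii) does not apply.

Otherwise, take the last mark $x^*$ at distance at least $\lambda$ from $x_l$. It has a successor mark, within $2\lambda$ of $x^*$. So $x_l$ is within $3\lambda$ of $x^*$, all later marks are within $4\lambda$, and all later points are within $5\lambda$. Delete the marks after $x^*$ and mark $x_l$. The marks now divide the chain into pieces. Each piece stays within $5\lambda$ of its first point and has displacement $d$ with $|d|\ge\lambda$.

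Fix a piece, and let $y$ be the chosen point of its first block. The piece lies within $6\lambda$ of $y$, so all its cells record $A_y$. All its witnesses lie within $7\lambda$ of $y$. If $a\in A_y$ and $m_{F(y)}(a)\ge\frac54\delta$, then at each witness
$$m_{F(\zeta)}(a)\ge\tfrac54\delta-7\lambda>\delta .$$
By (4), the recorded integer never decreases along the piece. Hence
$$a\cdot d>-h\ge-\frac{\delta|d|}{20n}.$$
Since $A_y$ serves $F(y)$, we conclude that $d=Tv$ for some $T>0$ and $v\in F(y)+\frac74\delta\mathbb B$.

The segment between the end points of the piece lies in $X$ and within $6\lambda<\delta/4$ of $y$. Traversed with velocity $v$, it is a trajectory of $\Sigma_{2\delta}$. Each of its points is within $10\lambda<\varepsilon$ of every point of the piece. Concatenate these segments and distribute the times $t_j$ in order along them. The resulting trajectory runs from $x_0$ to $x_l$, which proves ii) and iii). $\square$

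### B. Lower bounds

Let $D_0\subset D$ be the closed balls of radii $1/20$ and $1/4$ about the center of $X$. Fix a smooth function $\chi:\mathbb R^n\to[0,1]$ that equals one on $D_0$ and is supported in $D$.

The first step extracts from a model a function that is constant on cells and has controlled derivatives.

**Lemma 2.** Let $K$ be a convex cone with nonempty interior, $a\in\mathbb R^n$ and $\eta>0$. Suppose a model satisfies, for $x,y\in X$,
$$y-x\in K\ \Rightarrow\ x\leadsto y,\qquad\quad x\in D,\ x\leadsto y\ \Rightarrow\ a\cdot(y-x)\ge-\eta.\tag{5}$$
Then $g(x)=\inf\{a\cdot y:x\leadsto y\}$ is measurable and constant on cells. The function $r(x)=\chi(x)(g(x)-a\cdot x)$, extended by zero, satisfies
$$\|r\|_\infty\le\eta,\qquad \|\partial_vr\|\le C(|a\cdot v|+\eta|v|)\quad(v\in K).\tag{6}$$

**Proof:** Points of one cell have the same successors, so $g$ is constant on cells. It is bounded, and $-\eta\le g(x)-a\cdot x\le0$ on $D$. By transitivity, $g$ is nondecreasing along $K$.

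Let $x\in\operatorname{int}X$ be a boundary point of a set $\{g>s\}$. Near $x$, the open cone $x+\operatorname{int}K$ lies inside that set. Its boundary therefore has no Lebesgue density point in $\operatorname{int}X$, and is null. So $g$ is measurable.

For $v\in K$, monotonicity makes $\partial_vg$ a nonnegative measure on $\operatorname{int}X$. Moreover,
$$\int\chi\,d(\partial_vg)=(a\cdot v)\int\chi-\int(g-a\cdot x)\,\partial_v\chi\le C(|a\cdot v|+\eta|v|).$$
The product rule gives (6). $\square$

The next result converts a family of such functions into a bound on the number of cells.

**Proposition 1.** Consider a partition of $X$ with $N$ cells. Let $\theta$ range over a finite probability space. For each $\theta$, let $V_\theta$ be a subspace, $a_\theta$ a vector with $|a_\theta|\le2$, and $g_\theta$ a measurable function constant on cells. Put $r_\theta=\chi\,(g_\theta-a_\theta\cdot x)$. Suppose that, for some $\eta>0$, $0<\beta\le1$, $M\ge1$ and $p\in\{0,\dots,n-1\}$:

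- a) $\|r_\theta\|_\infty\le\eta$ and $\|\partial_wr_\theta\|\le M|w|$ for all $w\in\mathbb R^n$;
- b) $\|\partial_vr_\theta\|\le M\beta|v|$ for all $v\in V_\theta$;
- c) $\mathbb E[a_\theta a_\theta^T]\succeq I/M$;
- d) $\mathbb P(|P_{V_\theta}\xi|\le s|\xi|)\le Ms^p$ for all $\xi\ne0$ and $s\ge\beta$.

Then $N\ge c\,(\eta\beta^p)^{-n}$, where $c$ depends only on $n$ and $M$.

**Proof:** Constants in this proof may depend on $M$. Put $\rho=\eta\beta^p$ and
$$b_\theta=(\mathbb E[a_\theta a_\theta^T])^{-1}a_\theta,\qquad \Phi=\mathbb E[b_\theta g_\theta],\qquad r=\mathbb E[b_\theta r_\theta].$$
Then $|b_\theta|\le2M$, the map $\Phi$ is constant on cells, and
$$\Phi(x)=x+r(x)\qquad(x\in D_0).\tag{7}$$
We show that, on half of $D_0$, the map $\Phi$ separates points more than $C\rho$ apart.

*Step 1: one frequency band.* Fix a real even Schwartz function $\varphi$ such that $0\le\hat\varphi\le1$, $\hat\varphi=1$ on $\frac12\mathbb B$, and $\hat\varphi=0$ outside $\mathbb B$. In particular, $\int\varphi=1$. Put $\varphi_R(x)=R^n\varphi(Rx)$ and $\psi_R=\varphi_R-\varphi_{R/2}$. Then $\hat\psi_R$ is supported in $R/4\le|\xi|\le R$.

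Fix $0<R\le1/\rho$ and a coordinate $i$, and let $f_\theta=\partial_i(\psi_R*r_\theta)$. By a) and b),
$$\|f_\theta\|_1\le C,\qquad \|f_\theta\|_\infty\le C\eta R,\qquad \|\partial_vf_\theta\|_1\le C\beta R|v|\quad(v\in V_\theta).$$
The first two bounds give $\|f_\theta\|_2^2\le C\eta R$. For a parameter $S\ge1$, smooth $f_\theta$ along $V_\theta$:
$$f^\circ_\theta(x)=\int f_\theta\Big(x-\frac{P_{V_\theta}z}{S\beta R}\Big)\varphi(z)\,dz .$$
The third bound gives $\|f_\theta-f^\circ_\theta\|_1\le C/S$.

The Fourier transform of $f_\theta^\circ$ is $\hat f_\theta(\xi)\,\hat\varphi(P_{V_\theta}\xi/(S\beta R))$. It vanishes unless $|P_{V_\theta}\xi|\le4S\beta|\xi|$. For each $\xi$, condition d) and the Cauchy–Schwarz inequality therefore give
$$\big|\mathbb E[b_\theta\widehat{f^\circ_\theta}(\xi)]\big|^2\le C(S\beta)^p\,\mathbb E|\hat f_\theta(\xi)|^2 .$$
By Plancherel's theorem, $\|\mathbb E[b_\theta f_\theta^\circ]\|_2^2\le CS^p\rho R$. Since $X$ has volume one,
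$$\|\partial_i(\psi_R*r)\|_{L^1(X)}\le C/S+C(S^p\rho R)^{1/2}.$$
Choosing $S=(\rho R)^{-1/(p+2)}$ yields
$$\|\nabla(\psi_R*r)\|_{L^1(X)}\le C(\rho R)^{1/(p+2)}.\tag{8}$$

*Step 2: summation.* Let $0<\sigma\le1$, $R_0=\sigma/\rho$ and $u=\varphi_{R_0}*r$. As $R\to0$, $\nabla(\varphi_R*r)$ tends to zero uniformly. We may thus sum (8) over $R=2^{-j}R_0$, $j\ge0$. Together with a), this gives
$$\|\nabla u\|_{L^1(X)}\le C\sigma^{1/(p+2)},\qquad \|r-u\|_1\le C/R_0.\tag{9}$$

*Step 3: counting.* For $x,y\in D_0$, all balls occurring in (F2) lie in $X$. Apply the weak $(1,1)$ maximal inequality to $\mathbf 1_X|\nabla u|$. By (9) and (F2), we can fix $\sigma=\sigma(n,M)$ so that $u$ is $\frac12$-Lipschitz on a subset of $D_0$ of relative measure at least $3/4$.

By (9) and Markov's inequality, $|r-u|\le C_1/R_0$ on another subset of relative measure at least $3/4$. Let $E$ be the intersection of the two subsets. If $x,y\in E$ lie in the same cell, (7) gives
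$$|x-y|=|r(x)-r(y)|\le\tfrac12|x-y|+2C_1/R_0 .$$
So $N$ balls of radius $4C_1/R_0$ cover $E$. Since $E$ has at least half the volume of $D_0$, we obtain $N\ge cR_0^n=c\sigma^n\rho^{-n}$. $\square$

We first apply this to the round cone $K_*=\{(t,w):|w|\le t\}$.

**Proposition 2.** Let $0<\eta\le\delta\le\delta_0$. Suppose a model satisfies (5) with $K=K_*$ and $a=a_\omega:=(1+8\delta,-\omega)$, for every unit vector $\omega\in\mathbb R^{n-1}$. Then it has at least $c\,(\eta\,\delta^{(n-2)/2})^{-n}$ cells.

**Proof:** Let $g_\omega,r_\omega$ be given by Lemma 2. Put $V_\omega=(1,-\omega)^\perp$, $\beta=\sqrt\delta$ and $p=n-2$. We check the conditions of Proposition 1.

The cone $K_*$ contains a fixed basis of $\mathbb R^n$, so (6) gives a).

For b), let $\tau\perp\omega$ be a unit vector, and put
$$v=(1,\omega),\qquad v'=(1,\ \omega\cos\beta+\tau\sin\beta).$$
Both lie in $K_*$, with $a_\omega\cdot v=8\delta$ and $0\le a_\omega\cdot v'\le9\delta$. By (6), the derivatives of $r_\omega$ along both have mass at most $C\delta$. The identity
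$$\sin\beta\,(0,\tau)=v'-v+(1-\cos\beta)(0,\omega)$$
and a) then give $\|\partial_{(0,\tau)}r_\omega\|\le C\beta$. The vector $v$ and vectors of the form $(0,\tau)$ provide an orthogonal basis of $V_\omega$, so b) follows. If $n=2$, only $v$ is needed.

Partition the sphere of directions $\omega$ into finitely many Borel sets of diameter at most $\delta$. Move the uniform probability of each set to one of its points. Then
$$\mathbb E[a_\omega a_\omega^T]=\operatorname{diag}\big(1,I/(n-1)\big)+O(\delta),$$
which gives c). The inequality $|P_{V_\omega}\xi|\le s|\xi|$ confines $\omega$ to at most two caps of radius $Cs$. Their probability is at most $C(s+\delta)^{n-2}$, which gives d). $\square$

**Proof of the lower bound in Theorem 1:** Straight trajectories and item i) give the first implication in (5) for $K_*$.

For $v\in F_*+2\delta\mathbb B$, we have $a_\omega\cdot v\ge4\delta-2\delta|a_\omega|\ge0$. By iii), it follows that $a_\omega\cdot(y-x)\ge0$ whenever $x\leadsto y$ and $|y-x|\ge\varepsilon$.

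Suppose instead that $x\in D$, $x\leadsto y$ and $|y-x|<\varepsilon$. The point $y'=y+2\varepsilon(1,\omega)$ lies in $X$, and satisfies $x\leadsto y'$ and $|y'-x|\ge\varepsilon$. Hence $a_\omega\cdot(y-x)\ge-16\varepsilon\delta$.

Proposition 2 applies with $\eta=16\varepsilon\delta$ and gives at least $c\,(\varepsilon\delta^{n/2})^{-n}$ cells. $\square$

**Proof of the lower bound in Theorem 2:** Since $\mathcal F_{n-1}\subseteq\mathcal F_n$, we may assume $k\le n-1$. For an orthonormal frame $\theta=(v_1,\dots,v_n)$, put
$$G=\operatorname{conv}\{v_1,\dots,v_k\},\qquad V_\theta=\operatorname{span}G,\qquad a_\theta=v_n+3\delta(v_1+\dots+v_k).$$
The universal partition carries an abstraction of $F\equiv G$. Its relation depends on $\theta$, but its cells do not.

Item i) gives the first implication in (5) for $K=\operatorname{cone}(G+\delta\mathbb B)$. Since $|a_\theta|\le3/2$ and $a_\theta\cdot v=3\delta$ on $G$, we have $a_\theta\cdot v\ge0$ on $G+2\delta\mathbb B$. The preceding argument, with $y'=y+2\varepsilon v_1$, gives the second implication with $\eta=6\varepsilon\delta$.

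By Lemma 2, $\|\partial_vr_\theta\|\le C\delta$ for all $v\in G+\delta\mathbb B$. Taking $v=v_1,\dots,v_k$ gives condition b) of Proposition 1 with $\beta=\delta$. Subtracting the derivatives along $v_1+\delta w$ and $v_1$, for $|w|=1$, gives a).

Discretize Haar measure on the frames at scale $\delta$, as above. Then $\mathbb E[a_\theta a_\theta^T]=I/n+O(\delta)$, which gives c). The first $k$ coordinates of a uniform unit vector have norm at most $s$ with probability at most $Cs^k$. Discretization replaces $s$ by $s+C\delta$, so d) holds with $p=k$.

Proposition 1 gives at least $c\,(\varepsilon\delta^{k+1})^{-n}$ cells. $\square$

## V. Applications

A control interface removes the perturbation from Definition 2. Consider
$$\dot x=f(x)+Bu,\tag{10}$$
where $f$ is locally Lipschitz on $\mathbb R^n$. Let $U'$ be a nonempty compact convex set of abstract inputs.

**Assumption 1.** There are $P\succ0$, $L$ and $\alpha>0$ such that, for all $x,z$,
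$$(x-z)^TP\big(f(x)-f(z)+BL(x-z)\big)\le-\alpha\,(x-z)^TP(x-z).$$

For the incrementally quadratic systems of [2, Section V], this inequality follows from the matrix inequality assumed there.

**Theorem 3.** Under Assumption 1, for all sufficiently small $\varepsilon$, there is a model on $X$ with at most $C\varepsilon^{-n^2/2-n}$ cells and the following properties. Here $C$ depends on the system data.

- a) Every trajectory of (10) in $X$ with inputs in $U'$ yields chains as in Definition 2i).
- b) For every chain $x_0,\dots,x_l$, there are times $0=t_0\le\dots\le t_l=t_{l+1}$ and a measurable input $v$ with values in $U'$ such that, from any $x(0)\in Q(x_0)$, the interface
$$u(t)=v(t)+L(x(t)-x_j),\qquad t\in[t_j,t_{j+1}),$$
takes values in $U'+\varepsilon\mathbb B$ and keeps $|x(t)-x_j|\le\varepsilon$ on each $[t_j,t_{j+1}]$.

**Proof:** Choose $\Lambda$ so that $F(x)=(f(x)+BU')/\Lambda$ belongs to $\mathcal F$. Use the construction of Theorem 1 with both parameters equal to $\varepsilon'$. Item i) gives a).

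After rescaling time, item ii) and measurable selection give
$$\dot z=f(z)+Bv+d,\qquad |d|\le2\Lambda\varepsilon',\qquad |z-x_j|\le\varepsilon'\ \text{ on }[t_j,t_{j+1}].$$
The error $e=x-z$ satisfies $|e(0)|\le\varepsilon'$ and
$$\dot e=f(x)-f(z)+BLe+BL(z-x_j)-d .$$
For $W=e^TPe$, Assumption 1 and Young's inequality give $\dot W\le-\alpha W+C\varepsilon'^2$. Hence the solution exists up to $t_l$, and both $|x-x_j|$ and $|u-v|$ are at most $C\varepsilon'$. Take $\varepsilon'$ to be a small fixed multiple of $\varepsilon$. $\square$

The leading term $n^2/2$ in the exponent cannot be lowered for this class. Write $x=(x_1,x')$ and consider
$$\dot x_1=-x_1,\qquad \dot x'=-x'+u,\qquad U'=\{u\in\mathbb R^{n-1}:|u|\le1\}.\tag{11}$$
This system satisfies Assumption 1 with $P=I$ and $L=0$.

**Theorem 4.** Let $\varepsilon>0$ be sufficiently small, depending on $n$. Suppose a model on $X$ satisfies:

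- a) $x\leadsto y$ whenever a trajectory of (11) in $X$ with $|u|\le1$ leads from $x$ to $y$;
- b) whenever $x\leadsto y$, some trajectory of (11) in $\mathbb R^n$ with $|u|\le1+\varepsilon$ starts within $\varepsilon$ of $x$ and ends within $\varepsilon$ of $y$.

Then the model has at least $c\,\varepsilon^{-n^2/2}$ cells.

**Proof:** On $x_1>0$, use the coordinates
$$(s,w)=\pi(x)=(1/x_1-1,\ x'/x_1).$$
Along (11), $\dot s=1/x_1$ and $\dot w=u/x_1$, so $dw/ds=u$. The inverse $\pi^{-1}(s,w)=(1,w)/(1+s)$ maps $X$ into $X\cap\{x_1\ge1/2\}$.

Pull the partition back by $\pi^{-1}$. Connect two new cells when the corresponding original cells are joined by a path. The new model has no more cells than the original. By a), it satisfies the first implication in (5) for $K_*$.

Suppose $x\leadsto y$ in the new model. By b) and the Lipschitz continuity of $\pi$ near $\pi^{-1}(X)$, the vector $y-x$ is within $C\varepsilon$ of some $(\Delta s,\Delta w)$ with
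$$0\le\Delta s\le2,\qquad |\Delta w|\le(1+\varepsilon)\Delta s .$$
Thus $a_\omega\cdot(y-x)\ge-C_1\varepsilon$ for all $\omega$, with $C_1$ independent of $\delta\le\delta_0$. Proposition 2, with $\eta=\delta=C_1\varepsilon$, gives the claim. $\square$

**Remark 2.** The lower bounds concern models whose state is determined by the current concrete state and which are accurate from all initial states. They do not apply to a partition built for a single specification. Nor do they apply to models with clocks, overlapping cells, memory, or an auxiliary continuous state as in [2].

## VI. Conclusion

Every bounded, Lipschitz, convex-valued inclusion on a cube has finite partition-based abstractions without time sampling. For the accuracy requirement of Definition 2 and small $\varepsilon\le\delta$, their optimal worst-case size was determined up to constants depending on $n$. The exponent of $1/\delta$ is $n^2/2$ for adapted partitions and $n^2$ for universal ones, while $n$ suffices with time sampling.

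Two questions remain open. With a control interface and approximate end points, Theorems 3 and 4 place the worst-case exponent between $n^2/2$ and $n^2/2+n$. The sharp size of adapted partitions for systems with few inputs is also unknown.
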